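# On Exactly Fair Outcomes in Voting Consensus Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weighted voting consensus protocol, the influence of a node on the final decision should equal its weight. Sampling in proportion to weight achieves this for one query, but not for the decision. We construct an explicit randomized decision rule whose Shapley–Shubik index equals the weight vector exactly, for all weights. If $\delta$ is the largest weight, the rule never follows a minority of weight at most $(1-\delta)/2$, and no larger bound in terms of $\delta$ is possible. For the Banzhaf index we obtain exact proportionality with the bound $1/2-O(\delta)$. In a synchronous network with known weights and common randomness, the first rule can be built into the first round of the fast probabilistic consensus. The resulting protocol is exactly fair in runs without faults. With high probability it tolerates a static Byzantine adversary of any weight below $\min\{1/3,(1-\delta)/2\}$.

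## 1 Introduction

### 1.1 Preliminaries

In a voting consensus protocol, nodes repeatedly query random peers and adjust a binary opinion. In a permissionless network each node carries a weight, such as its stake. Splitting or merging weight should then bring no advantage.

Müller, Penzkofer, Camargo and Saa [1] set the goal that a node's influence on the eventual outcome be linear in its weight. They proved that sampling in proportion to weight, with equally counted replies, makes the expected share of a node *in one query* equal to its weight. Their reference protocol is the fast probabilistic consensus (FPC) of Popov and Buchanan [2].

The final decision is a different matter, because a secure protocol amplifies majorities. With proportional sampling, a node of weight $1/4$ among many small nodes is decisive with probability about $1/3$; see Section 3. Copying the opinion of one random node is fair, but it lets any minority win. We determine how much protection of majorities is compatible with a fair outcome.

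### 1.2 Fair outcomes

We measure influence by the probability that changing a node's initial opinion changes the decision. The other opinions are independent given a common bias, and the bias is uniform on $[0,1]$. This probability is the Shapley–Shubik index [3].

Let the weights $m_1,\dots,m_N$ sum to $1$, and let $\delta$ be the largest. Our main contribution is the following *promotion rule*.

> Draw a node $J$ with probability $m_J$ and an independent uniform number $V\in(0,1)$. Raise the weight of $J$ to $\delta$. Decide $1$ if the weight supporting $1$ is at least $(1+\delta)/2-Vm_J$.

Under this rule every node $i$ has influence exactly $m_i$, and a side of original weight at most $(1-\delta)/2$ never wins (Theorem 1). For every $\delta<1$, this bound is optimal in the worst case over the weights (Theorem 2).

If the opinions are independent and unbiased, influence is the Banzhaf index. A second rule makes this index exactly proportional to weight and never follows a minority of weight at most $1/2-C\delta$, for an absolute constant $C$ (Theorem 3). The order of the loss is optimal, but we do not determine the best $C$.

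### 1.3 Consequences for FPC

FPC already uses common random numbers, and promotion changes only its first round. We give one version that is exactly fair in runs without faults. In a second version the nodes keep their private samples, and each node's influence in such runs has a relative error that decays exponentially in the sample size.

In a synchronous network, both versions tolerate a static Byzantine adversary of weight $q<\min\{1/3,(1-\delta)/2\}$ with high probability (Theorem 4). Thus, if no node holds more than a third of the weight, a fair outcome is compatible with the classical threshold $1/3$ of [4].

### 1.4 Outline

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves that the promotion rule is fair and optimal. Section 5 considers other distributions of the opinions, and Section 6 considers coalitions. Section 7 treats the Byzantine protocol. Section 8 discusses limitations.

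## 2 Related work

### 2.1 Weighted voting consensus protocols

Weighted FPC is studied in [1, 5], and asymptotic fairness under greedy sampling in [6]. In [1, 6], voting power is the expected share in a single query. In the weighted voter model of Hassin and Peleg [7], an opinion wins with probability equal to its initial weight. That outcome is fair but does not protect majorities. Our proof of agreement in Section 7 is the random threshold argument of Rabin [8] and of [2].

### 2.2 Fairness

Power and weight differ in weighted majority games. The excess power of a large voter among small ones goes back to [3, 9]. Neyman [10] proved that, for a fixed interior quota, the $\ell^1$ distance between the Shapley–Shubik index and the weights tends to $0$ as $\delta\to0$. Individual ratios of power to weight can still be unbounded [11], and splitting or merging can be profitable [12]. For the Banzhaf index, even asymptotic proportionality needs assumptions on the weights [11, 13].

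Deterministic rules give only finitely many power vectors for each $N$. Approximating a target vector with such rules is studied in [14, 15], and the exact problem for equal weights in [16].

The closest earlier idea is the *strict proportional power* of Holler and Berg [17, 18], who randomize the quota. A quota uniform on $[0,1]$ always gives exact Shapley–Shubik proportionality [19], but it has the same outcome law as a random dictator. Equation (3) below shows that a random quota which protects majorities cannot be fair in general. To our knowledge, exact proportionality for all weights has not previously been combined with a protection that tends to $1/2$ as $\delta\to0$.

Our proofs borrow three ideas. A uniform point in a size-biased interval is the stationary delay of renewal theory. The computation in Lemma 2 combines the potential formula of Hart and Mas-Colell [20] with its dual. The smoothing in Theorem 3 is the zero-bias coupling of Goldstein and Reinert [21].

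## 3 Voting consensus protocols

There are $N$ nodes with weights $m_i>0$, where $\sum_i m_i=1$. We write $\delta=\max_i m_i$ and $m(A)=\sum_{i\in A}m_i$. The initial opinions form a vector $x\in\{0,1\}^N$, and $m\cdot x$ is the weight supporting $1$.

We use FPC with a fixed number $T+1$ of rounds. In each round, every node makes $k$ independent queries, choosing node $j$ with probability $m_j$, and computes the mean $\eta$ of the replies. In round $1$ it adopts $1$ if $\eta\ge1/2$, and $0$ otherwise. In round $t+1$ it adopts $1$ if $\eta>U_t$, adopts $0$ if $\eta<U_t$, and otherwise keeps its opinion. The thresholds $U_1,\dots,U_T$ are common to all nodes, independent, and uniform on $[1/3,2/3]$. A node's last opinion is its decision.

A *rule* is a function $v:\{0,1\}^N\to[0,1]$. The rule of a protocol gives the probability that all nodes decide $1$ in a run without faults.

**Definition 1 (Safety).** A rule is *$q$-safe with error $\varepsilon$* if $v(x)\le\varepsilon$ whenever $m\cdot x\le q$, and $v(x)\ge1-\varepsilon$ whenever $m\cdot x\ge1-q$. It is *$q$-safe* if this holds with $\varepsilon=0$.

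Safety is necessary for fault tolerance. Suppose a protocol preserves a unanimous honest opinion with probability at least $1-\varepsilon$ against every adversary of weight at most $q$. Faulty nodes may simply follow the protocol with the opposite opinion. Hence the rule of the protocol is $q$-safe with error $\varepsilon$.

For a real function $v$ on $\{0,1\}^N$, let $D_iv(x)$ be its value with $x_i=1$ minus its value with $x_i=0$. Let $\mathbb E_\theta$ denote expectation for independent Bernoulli($\theta$) opinions.

**Definition 2 (Outcome power).** The *influence* of node $i$ at bias $\theta$ and its *outcome power* are
$$I_i(\theta)=\mathbb E_\theta D_iv,\qquad \varphi_i(v)=\int_0^1I_i(\theta)\,d\theta. \tag{1}$$

Equivalently, $\varphi_i(v)$ is the expected increase of $v$ caused by $i$ when the nodes switch from $0$ to $1$ in uniformly random order [22, 23]. Differentiating the product measure gives
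$$\frac{d}{d\theta}\mathbb E_\theta v=\sum_i\mathbb E_\theta D_iv,\qquad\text{so}\qquad \sum_i\varphi_i(v)=v(\mathbf 1)-v(\mathbf 0). \tag{2}$$

In the protocol above, the first replies are independent Bernoulli($m\cdot x$) variables, so $v(x)=F(m\cdot x)$ for some function $F$. A random quota gives a rule of the same form. Take node $1$ of weight $a=r/n\le q<1/2$, and $n-r$ nodes of weight $1/n$. For uniform $\theta$, the number of ones among the small nodes is uniform on $\{0,\dots,n-r\}$. If $v$ is $q$-safe with error $\varepsilon$, telescoping gives
$$\varphi_1=\frac1{n-r+1}\sum_{j=0}^{r-1}\Big(F\big(1-\tfrac jn\big)-F\big(\tfrac jn\big)\Big)\ge\frac{(1-2\varepsilon)\,a}{1-a+1/n}. \tag{3}$$
For small $\varepsilon$ and large $n$, the large node has power about $a/(1-a)$.

## 4 Fairness

**Definition 3 (Fairness).** A rule is *fair* if $\varphi_i(v)=m_i$ for every $i$.

This is the requirement of [1], applied to the outcome. Call a family of rules, one for each weight vector, *robust to splitting and merging* if splitting a node in two never changes its total outcome power.

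**Lemma 1.** *Consider a family of rules that is invariant under relabelling and satisfies $v(\mathbf 0)=0$ and $v(\mathbf 1)=1$. It is robust to splitting and merging if and only if all its rules are fair.*

*Proof.* Fairness clearly implies robustness. Conversely, let $h(a)$ be the power of the first node for the weights $(a,1-a)$. By (2), powers sum to $1$.

For weights $(a,b,c)$, merging the last two nodes shows that the first has power $h(a)$. Likewise the second has power $h(b)$. Merging the first two gives $h(a)+h(b)=h(a+b)$. Since $h$ is bounded and $h(1/2)=1/2$, we get $h(a)=a$.

For $N\ge3$, induction on $N$ gives $\varphi_i+\varphi_j=m_i+m_j$ for all $i\ne j$. Hence $\varphi=m$. ∎

The construction rests on the following identity.

**Lemma 2.** *Let $a_1,\dots,a_n>0$ have sum $M$, let $b\ge0$, and let $F:\mathbb R\to\mathbb R$ be bounded and measurable. Define*
$$u(x)=\sum_{j=1}^n\int_0^{a_j}F\Big(\sum_{l\ne j}a_lx_l+bx_j+t\Big)\,dt. \tag{4}$$
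*Then, for every $i$,*
$$\varphi_i(u)=\int_0^{a_i}\big(F(M+b-t)-F(t)\big)\,dt. \tag{5}$$

*Proof.* Let $G(z)=\int_0^zF$, and put $g_0(x)=G(a\cdot x)$ and $g_1(x)=G(a\cdot x+b)$. The $j$th summand of (4) equals $D_jg_1$ if $x_j=1$, and $D_jg_0$ if $x_j=0$. Thus
$$u=\sum_j\big(x_jD_jg_1+(1-x_j)D_jg_0\big).$$
Since $D_jg_0$ and $D_jg_1$ do not depend on $x_j$,
$$D_iu=D_ig_1-D_ig_0+\sum_{j\ne i}\big(x_jD_jD_ig_1+(1-x_j)D_jD_ig_0\big).$$
Set $p_c(\theta)=\mathbb E_\theta D_ig_c$ for $c=0,1$. By (2), $p_c'=\sum_{j\ne i}\mathbb E_\theta D_jD_ig_c$. Therefore
$$\mathbb E_\theta D_iu=p_1-p_0+\theta p_1'+(1-\theta)p_0'=\frac d{d\theta}\big(\theta p_1+(1-\theta)p_0\big).$$
Integration gives
$$\varphi_i(u)=p_1(1)-p_0(0)=\big(G(M+b)-G(M+b-a_i)\big)-\big(G(a_i)-G(0)\big),$$
which is (5). ∎

Draw $J$ with $\mathbb P(J=j)=m_j$ and, independently, $V$ uniform on $(0,1)$. Define the score
$$Z(x)=\sum_{j\ne J}m_jx_j+\delta x_J+Vm_J. \tag{6}$$

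**Theorem 1.** *For every weight vector and every $Q\in[\delta,1]$, the rule $v(x)=\mathbb P(Z(x)\ge Q)$ is monotone and fair. It satisfies*
$$v(x)=0\ \text{ if }\ m\cdot x\le Q-\delta,\qquad v(x)=1\ \text{ if }\ m\cdot x\ge Q.$$
*In particular, the promotion rule, given by $Q=(1+\delta)/2$, is fair and $\frac{1-\delta}2$-safe.*

*Proof.* The score is nondecreasing in $x$. The difference $Z(x)-m\cdot x$ equals $Vm_J$ if $x_J=0$, and $\delta-(1-V)m_J$ if $x_J=1$. Hence
$$m\cdot x<Z(x)<m\cdot x+\delta, \tag{7}$$
which proves the two implications.

The rule has the form (4), with $a=m$, $b=\delta$ and $F(z)=\mathbf 1\{z\ge Q\}$. For $0<t<m_i$ we have $t<\delta\le Q$ and $1+\delta-t>1\ge Q$. The integrand in (5) is therefore $1$, and $\varphi_i(v)=m_i$. ∎

For example, with weights $(0.49,0.49,0.02)$, weighted majority gives each node power $1/3$. Under promotion, one large node alone wins with probability $0.47$, and together with the small node with probability $0.53$. The two large nodes together always win. The powers are $(0.49,0.49,0.02)$.

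Theorem 1 also applies to distinct real inputs $r_1,\dots,r_N$, such as timestamps. Output the least $t$ at which the promotion rule, with $(J,V)$ fixed, accepts $x_j=\mathbf 1\{r_j\le t\}$. If the ranking of the inputs is uniformly random, the output is $r_i$ with probability exactly $m_i$. By (7), nodes of total weight at most $(1-\delta)/2$ can never move the output outside the range of the other inputs.

On the other hand, the safety in Theorem 1 cannot be increased, even if small errors are allowed.

**Theorem 2.** *Let $0<\delta<1$ and $(1-\delta)/2<q<1/2$. There are weights, all at most $\delta$, and a number $e>0$ such that every rule that is $q$-safe with error $\varepsilon$ satisfies*
$$\max_i|\varphi_i(v)-m_i|\ge e-\varepsilon/2.$$
*For these weights, no $q$-safe rule has influences $I_i(\theta)=\lambda m_i$ with $\lambda>0$, at any bias $\theta$.*

*Proof.* Choose $0<d\le\delta$ such that $(1-d)/2<q$ and $1/d$ is not an odd integer. Let $r$ be the largest odd integer below $1/d$, and put $b=(1-rd)/2\in(0,d)$. Choose
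$$0<e<\min\{b,\ d-b,\ q-(1-d)/2\}.$$
Take $r$ nodes of weight $d$, followed by two nodes of weights $b+e$ and $b-e$.

Suppose that $l$ of the first $r$ nodes and exactly one of the last two support $1$. Then
$$m\cdot x=\tfrac12+\big(l-\tfrac r2\big)d\pm e.$$
Since $r$ is odd, either both values are at most $q$, or both are at least $1-q$. Hence $|v(y,1,0)-v(y,0,1)|\le\varepsilon$ for all $y\in\{0,1\}^r$. Expanding (1) gives
$$I_{r+1}(\theta)-I_{r+2}(\theta)=\mathbb E_\theta\big[v(y,1,0)-v(y,0,1)\big].$$
The two influences thus differ by at most $\varepsilon$ at every bias, while the weights differ by $2e$. Both claims follow. ∎

## 5 Distribution of opinions

Outcome power averages over the bias. The other standard measure is the Banzhaf index $I_i(1/2)$. Under weighted majority it can be very far from the weights: a node of fixed weight among sufficiently many equal small nodes has almost all of it. Exact proportionality is nevertheless possible close to majority.

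**Theorem 3.** *There is an absolute constant $C$ with the following property. For every weight vector there are a monotone $(\frac12-C\delta)$-safe rule and $\lambda>0$ such that $I_i(1/2)=\lambda m_i$ for all $i$.*

By Theorem 2, necessarily $C\ge1/2$.

*Proof.* **The rule.** Put
$$\xi_j=2x_j-1,\qquad s=\sum_jm_j\xi_j,\qquad y_j=s-m_j\xi_j,\qquad \sigma^2=\sum_jm_j^2.$$
In expectations, the $\xi_j$ are independent uniform signs.

Fix a smooth function $\Phi$ with $\Phi=0$ on $(-\infty,-1]$, $\Phi'>0$ on $(-1,1)$, and $\Phi(u)+\Phi(-u)=1$. Let $\rho\in(0,1)$ be a small absolute constant, chosen below. Set
$$R=\delta/\rho,\qquad h(y)=\Phi(y/R),\qquad h_j(y)=\frac1{2m_j}\int_{-m_j}^{m_j}h(y+t)\,dt.$$
For parameters $\kappa_j\in[0,1]$, define
$$v(x)=\sum_j\frac{m_j^2}{\sigma^2}\Big(h_j(y_j)+\kappa_j\xi_j\,h_j(y_j)\big(1-h_j(y_j)\big)\Big). \tag{8}$$
The maps $z\mapsto z\pm\kappa_jz(1-z)$ are nondecreasing on $[0,1]$ and fix its endpoints. Hence $v$ is a monotone rule. It equals $0$ for $s\le-R-2\delta$ and $1$ for $s\ge R+2\delta$. Since $s=2\,m\cdot x-1$, it is $(\frac12-C\delta)$-safe with $C=1+1/(2\rho)$.

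**Its influences.** Let $W,W'$ be uniform on $[-1,1]$, independent of each other and of the signs. For $i\ne j$,
$$m_j\mathbb E[\xi_ih_j(y_j)]=m_im_j\,\mathbb E\,h'\big(s-m_i\xi_i-m_j\xi_j+m_iW+m_jW'\big).$$
The right side is symmetric in $i$ and $j$. It follows that
$$\sum_{j\ne i}m_j^2\,\mathbb E[\xi_ih_j(y_j)]=m_i\sum_{j\ne i}m_j\mathbb E[\xi_jh_i(y_i)]=m_i\mathbb E[y_ih_i(y_i)].$$
For $j\ne i$, the term with $\kappa_j$ in (8) is uncorrelated with $\xi_i$, because $\xi_j$ is independent of $(\xi_i,y_j)$. Also $\mathbb E[\xi_ih_i(y_i)]=0$. Since $I_i(1/2)=2\mathbb E[\xi_iv]$, we obtain
$$I_i(1/2)=\frac{2m_i}{\sigma^2}\Big(\mathbb E[y_ih_i(y_i)]+\kappa_im_ic_i\Big),\qquad c_i=\mathbb E\big[h_i(y_i)(1-h_i(y_i))\big].$$
Put $d_i=\mathbb E[sh(s)]-\mathbb E[y_ih_i(y_i)]$. It suffices to prove
$$0\le d_i\le m_ic_i. \tag{9}$$
Indeed, we can then choose $\kappa_i\in[0,1]$ with $\kappa_im_ic_i=d_i$. The theorem follows with $\lambda=2\mathbb E[sh(s)]/\sigma^2$, which is positive because $h(s)-1/2$ has the sign of $s$.

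**Proof of (9).** Fix $i$. Write $\mu=m_i/R\le\rho$, $u=y_i/R$, $\tau^2=\operatorname{Var}u$ and $p=1/\max\{1,\tau\}$. Constants below depend only on $\Phi$. Averaging over $\xi_i$ gives
$$\frac{d_i}R=\mathbb E\left[u\left(\frac{\Phi(u+\mu)+\Phi(u-\mu)}2-\frac1{2\mu}\int_{-\mu}^{\mu}\Phi(u+t)\,dt\right)+\mu\,\frac{\Phi(u+\mu)-\Phi(u-\mu)}2\right].$$
The integrand vanishes for $|u|>2$. Let $\Lambda(u)=\Phi'(u)+u\Phi''(u)/3$ and $\Gamma=\Phi(1-\Phi)$. Taylor's formula yields
$$\frac{d_i}{m_i\mu}=\mathbb E\Lambda(u)+O(\mu)\,\mathbb P(|u|\le2),\qquad c_i=\mathbb E\Gamma(u)+O(\mu)\,\mathbb P(|u|\le2). \tag{10}$$

Let $X$ be standard normal. For each fixed smooth function $L$ of compact support,
$$\mathbb EL(u)=\mathbb EL(\tau X)+O_L(\sqrt\rho\,p),\qquad \mathbb EL(\tau X)=O_L(p). \tag{11}$$
The second bound holds because $L$ is bounded and the density of $\tau X$ is at most $1/\tau$. For the first bound there are two cases.

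- If $\tau\le\sqrt\rho$, then $p=1$, and both expectations are within $\|L'\|_\infty\tau$ of $L(0)$.
- If $\tau>\sqrt\rho$, we use the Berry–Esseen inequality. For independent centered $Y_j$ of total variance $\tau^2$, it bounds the difference between the distribution functions of $\sum Y_j$ and $\tau X$ by $\tau^{-3}\sum\mathbb E|Y_j|^3$. The summands of $u$ are bounded by $\rho$, so this is at most $\rho/\tau\le\sqrt\rho\,p$. Integration by parts gives (11).

Applying (11) to a smooth majorant of $\mathbf 1_{[-2,2]}$ gives $\mathbb P(|u|\le2)=O(p)$. Gaussian integration by parts gives
$$\mathbb E\Lambda(\tau X)=\tfrac13\,\mathbb E\big[(2+X^2)\Phi'(\tau X)\big].$$
Both $\Phi'$ and $\Gamma$ are nonnegative and bounded away from $0$ on $[-1/2,1/2]$. Hence $\mathbb E\Lambda(\tau X)$ and $\mathbb E\Gamma(\tau X)$ are at least a positive constant times $p$.

By (10) and (11), there are constants $K_1,K_2>0$ such that, for all sufficiently small $\rho$,
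$$0\le d_i\le K_1m_i\rho\,p,\qquad c_i\ge K_2\,p.$$
Taking also $\rho\le K_2/K_1$ proves (9). ∎

Theorems 1 and 3 each fix a law for the opinions. Proportionality at all biases at once is incompatible with safety.

**Proposition 1.** *Let $0<\delta<q<1/2$. Take one node of weight $\delta$ and $N-1$ nodes of equal weight. For large $N$, no $q$-safe rule satisfies $I_i(\theta)=\lambda(\theta)m_i$ for all $i$ and all $\theta$.*

*Proof.* Suppose $v$ is such a rule, and let $P(\theta)=\mathbb E_\theta v$. By (2), $\lambda=P'$. If node $1$ has weight $\delta$, then
$$P(\theta)\ge\theta I_1(\theta)=\theta\delta P'(\theta).$$
Thus $\theta^{-1/\delta}P(\theta)$ is nonincreasing. Since $P(1)=1$, we get $P(\theta)\ge\theta^{1/\delta}$.

Take $\theta=q-\delta$. Since $\delta+(1-\delta)\theta<q$, the probability that $m\cdot x>q$ tends to $0$ as $N\to\infty$. By safety, so does $P(\theta)$, a contradiction. ∎

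## 6 Coalitions

By Theorem 1, openly splitting or merging nodes does not change their total power. We now consider nodes that coordinate without merging. First, a minority that fixes its votes cannot push any other node below its weight.

**Proposition 2.** *In the promotion rule, fix arbitrarily the opinions of a set $A$ with $m(A)\le(1-\delta)/2$. In the resulting rule on the other nodes, every $i\notin A$ has outcome power at least $m_i$.*

*Proof.* Let $c$ be the weight of the ones in $A$, and let $Q=(1+\delta)/2$. The terms with $J\notin A$ form a function (4) on the remaining nodes, with $M=1-m(A)$, $b=\delta$ and $F(z)=\mathbf 1\{z+c\ge Q\}$.

For $0<t<m_i$ we have $t+c<Q$ and $M+\delta-t>Q$. By (5), these terms contribute $m_i$. The terms with $J\in A$ are monotone, so their contribution is nonnegative. ∎

Second, a set $A$ may vote as a hidden bloc. Let $\psi_A(v)$ be the outcome power of the single variable obtained by setting all opinions in $A$ equal. Safety forces some gain for such blocs, and promotion is close to the best possible in the worst case.

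**Proposition 3.**

1. *For the promotion rule and every $A$ with $a=m(A)\in(0,1)$, we have $\psi_A\le(1+3\delta)\,a/(1-a)$.*
2. *For $N$ equal weights $\delta=1/N$, every $q$-safe rule and every integer $1\le r\le qN$, some set $A$ of weight $a=r/N$ has $\psi_A\ge a/(1-a+\delta)$.*

*Proof.* (1) Apply Lemma 2 to the weights with $A$ merged, keeping $b=\delta$ and $F(z)=\mathbf 1\{z\ge Q\}$. The merged node has power at most $a$. The function (4) consists of the terms of the promotion rule with $J\notin A$ and one further monotone term. So the terms with $J\notin A$ contribute at most $a$ to $\psi_A$.

The event $J\in A$ has probability $a$. Let $Y$ be the weight of the ones outside $A$. By (7), the bloc can be decisive only if $Y\in B=(Q-a-\delta,Q)$.

Let $G(z)$ be the length of $(-\infty,z]\cap[Q-a-2\delta,Q+\delta]$. For $j\notin A$, the difference $D_jG(Y)$ is nonnegative, and it equals $m_j$ when $Y\in B$. By (2),
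$$(1-a)\int_0^1\mathbb P_\theta(Y\in B)\,d\theta\le G(1-a)-G(0)\le a+3\delta.$$
Hence $\psi_A\le a+a(a+3\delta)/(1-a)$, as claimed.

(2) Let $F(j/N)$ be the mean of $v$ over vectors with $j$ ones. The mean of $\psi_A$ over all sets of size $r$ is the middle expression in (3), with $n=N$. By safety it equals $r/(N-r+1)$. ∎

## 7 Byzantine infrastructure

### 7.1 Threat model

Rounds are synchronous and all nodes know the weights. A set of nodes of total weight at most $q$ is faulty and is fixed before the run. The adversary sees all opinions, all queries and all common random numbers published so far. It may answer each query to a faulty node arbitrarily, and a missing reply counts as $0$. The threshold $U_t$ is published only after round $t$.

We replace the first round of Section 3 by one of the following. The later rounds are unchanged.

**Shared sample.** The common source draws $k$ nodes independently according to $m$. Let $\hat m$ be their empirical frequencies, viewed as a weight vector on the sampled nodes. The source then draws $(J,V)$ for $\hat m$. Every node queries the sampled nodes and applies the promotion rule for $\hat m$ to the replies.

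**Private samples.** The common source draws $(J,V)$ for $m$. Every node collects $k$ bits. For each bit, independently, it

- queries a node $j\ne J$ with probability $m_j/(1+\delta)$,
- queries $J$ with probability $\delta/(1+\delta)$, or
- tosses a Bernoulli($V$) coin with probability $m_J/(1+\delta)$.

It adopts $1$ if at least half of the bits are $1$, and $0$ otherwise.

### 7.2 Failures

An *agreement failure* occurs if two honest nodes decide differently. An *integrity failure* occurs if honest nodes of total weight at least $1-q$ start with the same opinion and some honest node decides the opposite. This includes the case of unanimous honest nodes. The protocol always stops after $T+1$ rounds.

### 7.3 Results

**Theorem 4.** *In the model of Section 7.1, let $0\le q<\min\{\frac13,\frac{1-\delta}2\}$ and put*
$$\gamma=\tfrac14\Big(\min\big\{\tfrac13,\tfrac{1-\delta}2\big\}-q\Big),\qquad \varepsilon=2Ne^{-2k\gamma^2}.$$

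1. *In runs without faults, the shared version has $\varphi_i=m_i$ for every $i$. The private version has $(1-\varepsilon)m_i\le\varphi_i\le m_i$ for every $i$.*
2. *In both versions, an agreement failure has probability at most $T\varepsilon+(1-6\gamma)^T$.*
3. *In both versions, an integrity failure has probability at most $(T+1)\varepsilon$.*

*Proof.* We use Hoeffding's inequality: the mean of $k$ independent bits exceeds its expectation by $\gamma$ or more with probability at most $e^{-2k\gamma^2}$, and likewise for the lower deviation.

(1) Without faults, unanimity is absorbing. In the shared version, all nodes hold the same opinion after round $1$. Theorem 1, applied conditionally on the sample, gives $\varphi_i=\mathbb E\hat m_i=m_i$.

In the private version, given $(J,V)$, all bits of round $1$ are independent Bernoulli variables with parameter $Z(x)/(1+\delta)$. Later rounds use only the opinions produced by that round. Thus $v(x)=\mathbb EF(Z(x))$ for a function $F$ with values in $[0,1]$. Lemma 2 gives
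$$\varphi_i=\int_0^{m_i}\big(F(1+\delta-t)-F(t)\big)\,dt.$$
For $z\le\delta$,
$$\frac z{1+\delta}\le\frac12-\frac{1-\delta}{2(1+\delta)}\le\frac12-2\gamma.$$
So all nodes adopt $0$ in round $1$, except with probability $\varepsilon/2$, and $F(z)\le\varepsilon/2$. Similarly, $F(z)\ge1-\varepsilon/2$ for $z\ge1$. The integrand therefore lies in $[1-\varepsilon,1]$.

(2) Let $p_t$ be the weight of the honest nodes with opinion $1$ after round $t$. Call round $t+1$ *typical* if, for every honest node,

- a fraction at least $p_t-\gamma$ of its queries go to honest nodes with opinion $1$, and
- a fraction at most $p_t+q+\gamma$ go to those nodes or to faulty nodes.

A round fails to be typical with probability at most $\varepsilon$. In a typical round, all honest means $\eta$ lie in $[p_t-\gamma,\,p_t+q+\gamma]$, whatever the adversary replies.

This interval has length at most $1/3-2\gamma$ and is determined before $U_t$ is published. Conditionally on the past, $U_t$ misses it with probability at least $6\gamma$. If that happens in a typical round, all honest nodes adopt the same opinion.

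Further typical rounds preserve this opinion. Indeed, all honest means are then at most $q+\gamma<1/3$ if it is $0$, and at least $1-q-\gamma>2/3$ if it is $1$. A union bound proves the claim.

(3) Let $S$ be a set of honest nodes with $m(S)\ge1-q$ and common initial opinion $b$. By the preceding paragraph, it suffices to show that all honest nodes adopt $b$ in round $1$, except with probability $\varepsilon$.

In the private version, for every $(J,V)$, each bit comes from $S$ with probability at least
$$\frac{1-q}{1+\delta}\ge\frac12+2\gamma.$$
Hoeffding's inequality and a union bound over the nodes give the claim.

In the shared version, except with probability $(N+1)e^{-2k\gamma^2}\le\varepsilon$, we have $\hat m(S^c)\le q+\gamma$ and $\max_j\hat m_j\le\delta+\gamma$. Then
$$\hat m(S^c)\le\frac{1-\delta}2-3\gamma\le\frac{1-\max_j\hat m_j}2.$$
By Theorem 1, every honest node adopts $b$, whatever replies it receives from outside $S$. ∎

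Thus, for $0<\alpha\le1/2$, all errors are at most $\alpha$ with $T=O(\gamma^{-1}\log(1/\alpha))$ and $k=O(\gamma^{-2}\log(NT/\alpha))$.

Conversely, let $(1-\delta)/2<q<1/2$. For the weights of Theorem 2, no protocol can make both its integrity error and its fairness error arbitrarily small. In particular, the condition $\delta\le1/3$ for tolerating every $q<1/3$ cannot be relaxed.

## 8 Discussion

Among weight vectors with largest weight at most $\delta$, exact outcome fairness can be guaranteed together with $q$-safety precisely when $q\le(1-\delta)/2$. One common draw of a node and a number attains this bound.

Fairness here is a property of the decision rule under a specified law of the opinions, and Proposition 1 shows that it cannot hold for all such laws at once. Hidden blocs can gain power, within the bounds of Proposition 3. Against Byzantine replies that react to honest opinions, we prove agreement and integrity, but not fairness. We also bound only the number of queries a node sends. Heavy or sampled nodes may receive many queries, and could gossip their replies as proposed in [1].

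The main open question is the best constant in Theorem 3. We do not know whether exact Banzhaf proportionality is always compatible with $\frac{1-\delta}2$-safety.
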